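# IMAGE REGULARITY CONDITIONS AT EVERY LEVEL AND EXACT PENALIZATION OF MIN–MAX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Tammer and Günther characterized, by an image regularity condition, when the Gerstewitz penalty function preserves a global minimizer. We show that their theorem is the lowest level of a theorem on the homology of all sublevel sets. We consider continuous data on an arbitrary topological space, a constraint cone with nonempty interior, and a finite optimal value $m$. For each $b\in[m,+\infty]$ we introduce an image regularity condition. It makes the penalty function homologically exact up to the level $b$, so that one penalty parameter preserves all mountain pass values and homological min–max values below $b$. Conversely, homological exactness up to $b$ implies the condition at every lower level, and at $b$ itself if $b=m$ or $b=+\infty$. A uniform version of the condition characterizes, with no loss in the constant, when penalization leaves the homology groups of the sublevel sets unchanged. Finally, for semialgebraic data and a penalty function that is bounded below, a single finite min–max value is preserved if and only if its own perturbation function is calm.

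**Keywords.** Calmness; Exact penalty function; Gerstewitz function; Image space analysis; Min–max value; Regularity condition.

## 1. Introduction

Exact penalization, introduced in [1, 2], replaces a constrained problem by one unconstrained problem with objective $L_c=f+c\varphi$, where $\varphi$ measures infeasibility. The basic question is which features of the constrained problem survive for a finite parameter $c$. For minimizers the answer is classical: exactness is equivalent to calmness with respect to perturbations of the constraints; see [3, 4].

Image space analysis [5] gives this answer a geometric form. Dien, Mastroeni, Pappalardo and Quang [6] related exactness in finite dimensions to the condition
$$\operatorname{cl}\operatorname{cone}\mathscr E\cap\mathscr H_u=\emptyset, \tag{IRC2}$$
where $\mathscr E$ is the extended image of the problem and $\mathscr H_u$ is the positive objective axis. Using the Gerstewitz function [7, 8], Yao, Tammer and Günther [9, Theorem 4.5] proved that (IRC2) is equivalent to exactness at a global minimizer for problems in Banach spaces with a solid cone. More recently, García-Castaño and Melguizo-Padial [10] described the exact parameters of the distance penalty for cones that need not be solid. Peng, Kasimbeyli, Flores-Bazán and Yao [11] obtained the least parameter and the dual solutions from the image cone in finite dimensions.

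These characterizations concern minimal values only. A penalty function may satisfy (IRC2) and still, for every $c$, lower the barrier between two minimizers (Example 4.1). For the preservation of all local minimizers and stationary points, sufficient conditions are known; see [12] and [13, Theorem 2]. They rest on constraint qualifications, or on a Lipschitz objective and a uniform descent rate of $\varphi$.

The aim of this paper is to extend the equivalence in [9] from the optimal value $m$ to all higher levels. We assume continuous data and a finite $m$. The two main theorems need no compactness, convexity, Lipschitz property or error bound.

- Theorem 4.1 concerns an image $\mathscr E_b$ defined for each $b\in[m,+\infty]$. The condition $\operatorname{cl}\operatorname{cone}\mathscr E_b\cap\mathscr H_u=\emptyset$ implies homological exactness up to $b$. The converse holds for $b=m$, which gives [9, Theorem 4.5], and for $b=+\infty$. For other $b$ it holds with an arbitrarily small loss of level, and this loss cannot be avoided.
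- Theorem 4.2 determines exactly those $c_0$ for which, within $\{L_{c_0}<b\}$, all strict sublevel sets of all $L_c$ with $c\ge c_0$ have the homology of their feasible parts.
- Theorem 4.3 treats a single finite min–max value, for semialgebraic data with some $L_c$ bounded below. It fails for merely continuous data.

Several ideas come from other fields. Measuring how long a homology class survives under inclusions is the basic idea of persistence theory [14]. Linear combinations of two filtering functions are compared with their two-parameter filtration in [15, 16]. Theorem 4.2 is inspired by the microlocal principle that half-spaces detect the directions in which a sheaf fails to propagate; see [17], and [18] for the Radon transform and interleavings. Lemma 3.1 is a gluing argument in the tradition of Vietoris-type theorems [19]. We use no result of these works.

Section 2 fixes the setting and the notions of calmness and exactness up to a level. Section 3 compares the sublevel sets of linear and nonlinear separation functions. Section 4 contains the image regularity conditions, the theorems and the examples. Section 5 concludes.

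## 2. Preliminaries

Let $X$ be a topological space, $Z$ a real normed space, and $K\ne Z$ a closed convex cone with nonempty interior. Fix $e\in\operatorname{int}K$. For continuous maps $f:X\to\mathbb R$ and $g:X\to Z$, consider
$$\min\{f(x):x\in\mathscr R\},\qquad \mathscr R:=\{x\in X:g(x)\in K\}. \tag{P}$$
Throughout, $m:=\inf_{\mathscr R}f$ is assumed finite. Put
$$\varphi(x):=\inf\{t\ge0:g(x)+te\in K\},\qquad L_c:=f+c\varphi\quad(c\ge0).$$
The function $\varphi$ is the positive part of a Gerstewitz function of $g$. It is continuous and vanishes exactly on $\mathscr R$. For $t>0$, we have $\varphi(x)<t$ if and only if $g(x)+te\in\operatorname{int}K$; see [8]. For $a\in\mathbb R$, $c\geq0$ and $t>0$, write
$$T(a,c):=\{L_c<a\},\qquad Q(a,t):=\{f<a,\ \varphi<t\},\qquad Q(a,0):=\mathscr R\cap\{f<a\}.$$

Let $\mathscr H:=\mathbb R_{++}\times K$ and $\mathscr H_u:=\mathbb R_{++}\times\{0\}$. For a solution $\bar x$ of (P), the image and the extended image are
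$$\mathscr K:=\{(f(\bar x)-f(x),g(x)):x\in X\},\qquad \mathscr E:=\mathscr K-\operatorname{cl}\mathscr H.$$

The penalty function of [9] depends on a parameter $\pi=(A,\alpha,e_Z)$. It equals $L_c$ when $A=(\mathbb R\times Z)\setminus\operatorname{int}\mathscr H$ and $e_Z=e/c$. It agrees with $f$ on $\mathscr R$ and is nondecreasing in $\pi$, and every $\pi$ is majorized by a parameter of this special form [9, Lemmas 3.1 and 4.2]. Hence the theorem to be extended can be stated as follows.

**Theorem 2.1** ([9, Theorem 4.5]). *Let $X,Z$ be Banach spaces, let $K$ also be pointed, and let $\bar x$ solve (P), where $f,g$ need not be continuous. Then (IRC2) holds if and only if $L_c\ge m$ on $X$ for some $c$.*

We use singular homology with coefficients in a fixed nonzero abelian group. For $U\subseteq X$, let $C(U)$ be the singular chain complex of the pair $(U,U\cap\mathscr R)$. It is the subcomplex of $C(X)$ spanned by the simplices that are contained in $U$ and not contained in $\mathscr R$. Each chain has compact support, and $C(U)\cap C(V)=C(U\cap V)$.

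The next fact is [20, Proposition 2.21], applied to a cover and to its trace on $\mathscr R$, and combined with the five lemma.

**Proposition 2.1.** *For open sets $U_1,\dots,U_N$, the inclusion $\sum_jC(U_j)\to C(\bigcup_jU_j)$ induces isomorphisms in homology.*

**Definition 2.1.** We write $U\prec V$ if $U\subseteq V$ and every cycle of $C(U)$ is a boundary in $C(V)$. We call $U$ *$\mathscr R$-acyclic* if $U\prec U$, that is, if $U\cap\mathscr R\hookrightarrow U$ induces isomorphisms in homology.

Thus $U\prec V$ means that every chain in $U$ with feasible boundary is homologous within $V$ to a feasible chain. The relation persists if $U$ is shrunk or $V$ is enlarged. In degree zero, it says that each point of $U$ is joined to $\mathscr R$ by a path in $V$. In particular,
$$\text{if }V\cap\mathscr R=\emptyset,\text{ then}\quad U\prec V\iff U=\emptyset. \tag{2.1}$$

**Definition 2.2.** Let $b\in[m,+\infty]$. Problem (P) is *calm up to $b$* if there is $\kappa\ge1$ such that
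$$Q(a,t)\prec Q(a+\kappa t,\kappa t)\quad\text{for all }a\in\mathbb R,\ t>0\text{ with }a+\kappa t\le b. \tag{2.2}$$
The penalty function is *homologically exact up to $b$* if there is $D\ge1$ such that
$$T(a,Dc)\prec T(a,c)\quad\text{for all real }a\le b\text{ and all }c\ge1. \tag{2.3}$$

For $b=m$ these are the classical notions. Indeed, by (2.1), condition (2.2) becomes $\inf\{f(x):\varphi(x)<t\}\ge m-\kappa t$ for all $t>0$, and (2.3) becomes $L_D\ge m$.

## 3. Linear and Nonlinear Separation

Under the map $(f,\varphi)$, the set $T(a,c)$ is the preimage of a half-plane. The set $Q(a,t)$ is the preimage of a quadrant, which is a strict sublevel set of a Gerstewitz function on $\mathbb R^2$. At the level $m$ only emptiness matters, and the two families can be compared point by point. Above $m$, one has to cut and glue chains. The first lemma treats intersections.

**Lemma 3.1.** *For $i=0,1,2$, let $p_i,q_i:X\to\mathbb R$ be continuous, and put $U_i(s):=\{(1-s)p_i+sq_i<0\}$. If $U_0(s)\prec U_1(s)\prec U_2(s)$ for every $s\in[0,1]$, then*
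$$U_0(0)\cap U_0(1)\prec U_2(0)\cap U_2(1).$$

*Proof.* Write $U_i[r,r']:=U_i(r)\cap U_i(r')$. The defining functions are affine in $s$. Hence, for $r\le s\le r'$,
$$U_i[r,s]\cap U_i[s,r']=U_i[r,r'],\qquad U_i[r,s]\cup U_i[s,r']=U_i(s). \tag{3.1}$$

Let $z$ be a cycle of $C(U_0[0,1])$. For each $s$ it bounds a chain of $C(U_1(s))$. This chain has compact support, so it belongs to $C(U_1(s'))$ for all $s'$ near $s$. By compactness of $[0,1]$, there are $0=s_0<\dots<s_N=1$ and chains
$$w_j\in C(U_1[s_{j-1},s_j]),\qquad \partial w_j=z\qquad(1\le j\le N).$$

We construct $\tilde w_j\in C(U_2[0,s_j])$ such that $\tilde w_j-w_j$ is a boundary in $C(U_2(s_j))$. Take $\tilde w_1:=w_1$, and suppose that $\tilde w_j$ has been constructed for some $j<N$.

The chain $w_j-w_{j+1}$ is a cycle of $C(U_1(s_j))$, so it is a boundary in $C(U_2(s_j))$. The same is therefore true of $\tilde w_j-w_{j+1}$. This chain belongs to $C(U_2[0,s_j])+C(U_2[s_j,s_{j+1}])$. By (3.1) and Proposition 2.1,
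$$\tilde w_j-w_{j+1}=\partial y'+\partial y'',\qquad y'\in C(U_2[0,s_j]),\quad y''\in C(U_2[s_j,s_{j+1}]).$$
Define
$$\tilde w_{j+1}:=\tilde w_j-\partial y'=w_{j+1}+\partial y''.$$
The two expressions, together with (3.1), show that $\tilde w_{j+1}\in C(U_2[0,s_{j+1}])$. Moreover, $y''\in C(U_2(s_{j+1}))$. This completes the induction.

Finally, $\tilde w_N\in C(U_2[0,1])$ and $\partial\tilde w_N=\partial w_N=z$. $\square$

The second lemma treats unions.

**Lemma 3.2.** *Let $V_1,\dots,V_N$ be open, with $V_j\cap V_k=\emptyset$ for $|j-k|>1$. Let $M_0=M_N=\emptyset$, and suppose that*
$$V_j\cap V_{j+1}\prec M_j\quad(1\le j<N),\qquad V_j\cup M_{j-1}\cup M_j\prec W\quad(1\le j\le N).$$
*Then $\bigcup_jV_j\prec W$.*

*Proof.* By Proposition 2.1, it suffices to consider a cycle $z=\sum_jz_j$ with $z_j\in C(V_j)$. For $1\le j<N$, the cycle
$$\partial(z_1+\dots+z_j)=-\partial(z_{j+1}+\dots+z_N)$$
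belongs to $C(V_j\cap V_{j+1})$. It therefore equals $\partial w_j$ for some $w_j\in C(M_j)$. Put $w_0=w_N=0$. Each $z_j-w_j+w_{j-1}$ is a cycle of $C(V_j\cup M_{j-1}\cup M_j)$, and hence a boundary in $C(W)$. The sum of these cycles is $z$. $\square$

We can now pass between the two families in both directions.

**Proposition 3.1.** *If (2.2) holds, then $T(a,\kappa^2c+\kappa^2+\kappa)\prec T(a,c)$ for all real $a\le b$ and all $c\ge0$. In particular, (2.3) holds with $D=3\kappa^2$.*

*Proof.* Put $d:=\kappa^2c+\kappa^2+\kappa$, and let $z$ be a cycle of $C(T(a,d))$. Choose $h>0$ and $N$ such that $L_d<a-3dh$ and $\varphi<Nh$ on the support of $z$. With $t_j:=jh$, define
$$V_j:=T(a-3dh,d)\cap\{t_{j-2}<\varphi<t_j\}\qquad(1\le j\le N).$$
These open sets cover the support of $z$, and $V_j\cap V_k=\emptyset$ for $|j-k|>1$. By (2.2),
$$V_j\subseteq Q(a-dt_{j+1},t_j)\prec Q(a-dt_{j+1}+\kappa t_j,\kappa t_j).$$
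For $1\le j<N$, let $M_j$ be the set on the right, and put $M_0=M_N=\emptyset$. A second application of (2.2) gives
$$V_j\cup M_{j-1}\cup M_j\subseteq Q(a-(d-\kappa)t_j,\kappa t_j)\prec Q(a-c\kappa^2t_j,\kappa^2t_j)\subseteq T(a,c).$$
In both applications the target level is at most $a\le b$. By Lemma 3.2, $z$ is a boundary in $C(T(a,c))$. For $c\ge1$ we have $d\le3\kappa^2c$, which gives the last assertion. $\square$

**Proposition 3.2.** *Suppose that (2.3) holds.*

(i) *If $b<+\infty$ and $\theta\in[0,1)$, then (P) is calm up to $b':=m+\theta(b-m)$, with $\kappa=2D^3/(1-\theta)$.*

(ii) *If $b=+\infty$, then (P) is calm up to $+\infty$, with $\kappa=4D^3$.*

*Proof.* Since $T(m,D)\prec T(m,1)$, (2.1) gives $L_D\ge m$. In case (ii), put $\theta:=1/2$ and $b':=+\infty$.

Let $t>0$ and $a+\kappa t\le b'$. We claim that there is $k\ge2D$ such that $a_2:=a+D^2kt$ satisfies
$$a_2\le b,\qquad a_2-m\le\frac{D^2kt}{1-\theta}. \tag{3.2}$$
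In case (ii), every large $k$ works. In case (i), take $k:=(b-a)/(D^2t)$. Then $k\ge\kappa/D^2\ge2D$ and $a_2=b$. Also $D^2kt=b-a\ge b-b'=(1-\theta)(b-m)$. This proves the claim.

Put $a_1:=a+D^2t$, and apply Lemma 3.1 with
$$p_i:=f+D^{2-i}\varphi-a_1,\qquad q_i:=f+D^{2-i}k\varphi-a_2.$$
Here $U_i(s)=T\big((1-s)a_1+sa_2,\ D^{2-i}(1-s+sk)\big)$, so the hypotheses of the lemma follow from (2.3). We obtain
$$Q(a,t)\subseteq T(a_1,D^2)\cap T(a_2,D^2k)\prec T(a_1,1)\cap T(a_2,k).$$
On the last set, $f<a_1\le a+\kappa t$ and
$$\tfrac k2\varphi\le(k-D)\varphi=L_k-L_D<a_2-m.$$
By (3.2), $\varphi<2D^2t/(1-\theta)\le\kappa t$ there. Hence that set is contained in $Q(a+\kappa t,\kappa t)$. $\square$

## 4. Image Regularity Conditions

For $v\in Z$, let
$$P(a,v):=\{x\in X:f(x)<a,\ g(x)-v\in\operatorname{int}K\}.$$
Then $P(a,-te)=Q(a,t)$ for $t>0$, and $P(a,v)\subseteq P(a+u,v-ue)$ for $u>0$.

**Definition 4.1.** For $b\in[m,+\infty]$, the *image of (P) up to the level $b$* is
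$$\mathscr E_b:=\{(u,v)\in\mathbb R_{++}\times Z:\ P(a,v)\not\prec P(a+u,v-ue)\text{ for some real }a\le b-u\}.$$
The corresponding image regularity condition is
$$\operatorname{cl}\operatorname{cone}\mathscr E_b\cap\mathscr H_u=\emptyset. \tag{IRC$_b$}$$

In words, $(u,v)\in\mathscr E_b$ if the perturbation $v$ admits a cycle that cannot be made feasible at cost $u$. The penalty function does not enter this definition.

**Lemma 4.1.** (i) *If $\bar x$ solves (P), then $\mathscr E_m=(\mathscr K-\operatorname{int}\mathscr H)\cap(\mathbb R_{++}\times Z)$, and (IRC$_m$) is equivalent to (IRC2).*

(ii) *For every $b\in[m,+\infty]$, (IRC$_b$) holds if and only if (P) is calm up to $b$.*

*Proof.* (i) If $a+u\le m$, then $P(a+u,v-ue)$ has no feasible point. By (2.1), $(u,v)\in\mathscr E_m$ if and only if $u>0$ and $P(m-u,v)\ne\emptyset$. This is the stated formula. The set $\mathscr K-\operatorname{int}\mathscr H$ is dense in $\mathscr E$, and $\mathscr H_u$ lies in the open half-space $u>0$. The equivalence follows.

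(ii) Condition (IRC$_b$) says that, for some $\varepsilon>0$, no $(u,v)\in\mathscr E_b$ satisfies $\|v\|\le\varepsilon u$.

Suppose this holds, and put $\kappa:=1+\|e\|/\varepsilon$. For $t>0$ and $u:=(\kappa-1)t$, we have $(u,-te)\notin\mathscr E_b$. Thus $a+\kappa t\le b$ implies
$$Q(a,t)\prec Q(a+u,t+u)\subseteq Q(a+\kappa t,\kappa t).$$

Conversely, assume (2.2). Choose $r>0$ such that $K$ contains the closed ball of radius $r$ about $e$. Let $u>0$, $t:=u/(\kappa+1)$ and $\|v\|\le rt$. Then $te\pm v\in K$. For $a\le b-u$ it follows that
$$P(a,v)\subseteq Q(a,t)\prec Q(a+\kappa t,\kappa t)\subseteq P(a+u,v-ue).$$
Hence $(u,v)\notin\mathscr E_b$, and $\varepsilon=r/(\kappa+1)$ works. $\square$

We now state the main theorem, under the standing assumptions of Section 2.

**Theorem 4.1.** *Let $b\in[m,+\infty]$.*

(i) *If (IRC$_b$) holds, then the penalty function is homologically exact up to $b$.*

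(ii) *If the penalty function is homologically exact up to $b$, then (IRC$_{b'}$) holds for every $b'\in[m,b)$. If $b\in\{m,+\infty\}$, then (IRC$_b$) holds as well.*

*Consequently, the two properties are equivalent for $b=m$ and for $b=+\infty$. For every $\beta\in(m,+\infty]$, one of them holds for all $b\in[m,\beta)$ if and only if the other does.*

*Proof.* By Lemma 4.1(ii), assertion (i) is Proposition 3.1. Assertion (ii) follows from the same lemma and Proposition 3.2. For finite $b>m$, the levels $m+\theta(b-m)$ fill $[m,b)$. For $b=m$, they equal $m$. For $b=+\infty$, calmness up to $b$ implies calmness up to every lower level. $\square$

**Remark 4.1.** The case $b=m$ gives all of Theorem 2.1. If $f,g$ are not continuous, equip $X$ with the discrete topology. By Lemma 4.1(i) and the observation after Definition 2.2, neither property at the level $m$ depends on the topology of $X$.

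We next describe what the higher levels add. Let $B\subseteq\mathscr R$, possibly empty, and let $0\ne\omega\in H_n(X,B)$. Let $\Gamma$ consist of the supports of the singular chains that represent $\omega$. Define
$$\mu_c(\Gamma):=\inf_{S\in\Gamma}\max_SL_c,\qquad \mu(\Gamma):=\inf_{S\in\Gamma,\ S\subseteq\mathscr R}\max_Sf, \tag{4.1}$$
with $\inf\emptyset=+\infty$. These are the penalized and the constrained *homological min–max values*. If $\Gamma$ consists instead of the images of the paths joining two given feasible points, (4.1) defines the *mountain pass values*.

**Corollary 4.1.** *If (IRC$_b$) holds, there is $D$ such that*
$$\min\{\mu_c(\Gamma),b\}=\min\{\mu(\Gamma),b\}$$
*for all $c\ge D$ and all families $\Gamma$ of these two kinds.*

*Proof.* Take $D$ from (2.3). Clearly $\mu_c(\Gamma)\le\mu(\Gamma)$. It suffices to show that $\mu_c(\Gamma)<a\le b$, with $a$ real, implies $\mu(\Gamma)<a$.

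In the homological case, choose a representative $z$ supported in $T(a,c)$. Its boundary is feasible, and $T(a,c)\prec T(a,1)$. Hence $z=\partial w+z'$ as singular chains, where $z'$ is supported in $Q(a,0)$. The chain $z'$ also represents $\omega$.

In the mountain pass case, apply the same argument to a path, regarded as a singular simplex. Since $\partial z'=\partial z$, its endpoints lie in one path component of $Q(a,0)$. $\square$

In the examples below, $Z=\mathbb R$, $K=\mathbb R_+$, $e=1$ and $g=-\varphi$.

**Example 4.1.** Let $X=\mathbb R^2$, $f(x)=(x_1^2-1)^2(1+x_2)^2$ and $\varphi(x)=x_2^2$. Here $m=0$, and (IRC2) holds because $f\ge0$. The gradient of $\varphi$ vanishes on $\mathscr R$. Thus no linear error bound holds at any feasible point, and the descent hypothesis of [13, Theorem 2] fails.

Nevertheless, (IRC$_b$) holds for every $b\in[0,1)$. Choose $\kappa\ge1$ with $b(1+1/\kappa)\le1$, and let $a+\kappa t\le b$. If $a\le0$, then $Q(a,t)$ is empty. Otherwise $\sqrt a+\sqrt t\le1$ by the Cauchy–Schwarz inequality, and
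$$Q(a,t)=\{|x_2|<\sqrt t,\ |x_1^2-1|<\sqrt a/(1+x_2)\}.$$
This set has two contractible components, each meeting $\mathscr R$ in an interval. So it is $\mathscr R$-acyclic, and (2.2) holds.

The constrained mountain pass value between $(\pm1,0)$ is $1$. Consider the path that moves vertically to $x_2=-1/(1+c)$, then horizontally, and then vertically back. It gives $\mu_c\le c/(1+c)<1$ for every $c$. Hence (IRC$_1$) fails.

**Example 4.2.** The loss of level in Theorem 4.1(ii) is necessary. Let $X$ be the disjoint union of arcs $X_k$, $k\ge2$. The map $(f,\varphi)$ identifies $X_k$ with the polygonal line through
$$(-1,0),\qquad(-1,1/k),\qquad(-1/k,1/k^2).$$
Then $m=-1$. If $c<k$, the function $L_c$ is nondecreasing along $X_k$. If $c\ge k$, it increases on the first segment and is nonnegative on the second. For $a\le0$, therefore, $T(a,c)\cap X_k$ is empty or an initial subarc. So (2.3) holds with $b=0$ and $D=1$.

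Given $\kappa\geq1$, take $k\ge4\kappa$, $a=-1/(2k)$ and $t=2/k^2$. Then $a+\kappa t\le0$ and $\kappa t<1/k$. The last point of $X_k$ lies in $Q(a,t)$, but it cannot be joined to $\mathscr R$ within $\{\varphi<\kappa t\}$. Hence (IRC$_0$) fails.

Homological exactness allows the penalty function to have additional homology classes, provided they disappear when the parameter is divided by $D$. To exclude such classes altogether, regularity must hold between any two relaxations of the constraint. The resulting equivalence loses neither a level nor a constant.

**Theorem 4.2.** *Let $b\in[m,+\infty]$, $c_0\ge0$ and $\Omega:=\{L_{c_0}<b\}$. The following assertions are equivalent.*

(i) *Whenever $0\le t<t'$, $a\in\mathbb R$ and $a+c_0t'\le b$, the homomorphism induced by inclusion*
$$H_*\big(Q(a,t'),Q(a,t)\big)\to H_*\big(Q(a+\delta,t'),Q(a+\delta,t)\big),\qquad\delta:=c_0(t'-t),$$
*is zero.*

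(ii) *The set $\Omega\cap T(a,c)$ is $\mathscr R$-acyclic for all $a\in\mathbb R$ and $c\ge c_0$.*

(iii) *The set $\{x\in\Omega:(L_{c_0}(x),\varphi(x))\in A\}$ is $\mathscr R$-acyclic for every open, possibly nonconvex, set $A\subseteq\mathbb R^2$ with $A-\mathbb R^2_+\subseteq A$.*

For $a\le b$, the intersection with $\Omega$ in (ii) is redundant. The case $t=0$ of (i) implies (2.2), and hence (IRC$_b$).

*Proof.* (iii)$\Rightarrow$(ii). Take $A=\{(y,t):y+(c-c_0)t<a\}$.

(ii)$\Rightarrow$(i). The set $T(m,c_0)\subseteq\Omega$ is $\mathscr R$-acyclic and has no feasible point. Thus $L_{c_0}\ge m$. Let $a,t,t'$ be as in (i), and put
$$a^*:=a+c_0t',\qquad V(s):=\{L_{c_0}<a^*,\ \varphi<s\}\quad(s>0),\qquad V(0):=Q(a^*,0).$$

We first show that $V(s)$ is $\mathscr R$-acyclic for $s>0$. Let $z$ be a cycle of $C(V(s))$. Choose $\tau\in(0,s)$ with $\varphi\le\tau$ on its support, and then $k>0$ with $k(s-\tau)\ge a^*-m$. The support of $z$ lies in
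$$W:=T(a^*,c_0)\cap T(a^*+k\tau,c_0+k)\subseteq\Omega.$$
On $W$ we have $k\varphi<a^*+k\tau-m\le ks$, so $W\subseteq V(s)$. Apply Lemma 3.1 in the space $\Omega$, with $p_i=L_{c_0}-a^*$ and $q_i=L_{c_0+k}-a^*-k\tau$ for all three indices. Its hypotheses follow from (ii), and it gives $W\prec W$. Hence $z$ is a boundary in $C(V(s))$.

Since $V(s)\cap\mathscr R=V(0)$ for all $s$, the exact sequence of a triple yields $H_*(V(t'),V(t))=0$.

Let $O:=\{f<a+\delta\}$. A point of $V(t')$ with $\varphi\ge t$ satisfies $f<a^*-c_0t=a+\delta$. So for $t>0$ the open sets $V(t)$ and $V(t')\cap O$ cover $V(t')$, and excision gives
$$H_*\big(V(t')\cap O,\ V(t)\cap O\big)=0.$$
For $t=0$ the same equality holds because $V(t')\subseteq O$. The inclusion of pairs in (i) factors through this pair, which proves (i).

(i)$\Rightarrow$(iii). We may assume that $A\subseteq\{(y,t):y<b\}$. Let $U$ be the set in (iii), and let $z\ne0$ be a cycle of $C(U)$ with support $S$. By compactness, there is $h>0$ such that
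$$\big(L_{c_0}(x)+(1+2c_0)h,\ \varphi(x)+h\big)\in A\qquad\text{for all }x\in S. \tag{4.2}$$
Put $t_j:=jh$, and let $N$ be the least integer such that $\varphi<t_N$ on $S$. For $1\le j\le N$, define
$$y_j:=h+\max\{L_{c_0}(x):x\in S,\ \varphi(x)\ge t_{j-1}\},\qquad a_j:=y_j-c_0t_{j-1},$$
$$Q_j:=Q(a_j,t_j),\qquad Q_j^+:=Q(a_j+c_0h,t_j),\qquad G_j:=Q_1\cup\dots\cup Q_j.$$
These sets have three properties.

(a) A point of $S$ with $t_{j-1}\le\varphi<t_j$ lies in $Q_j$. Hence $S\subseteq G_N$.

(b) The sequence $(y_j)$ is nonincreasing. Hence $a_j+c_0h\le a_{j-1}$ for $j\ge2$.

(c) Applying (4.2) at a maximizer in the definition of $y_j$ gives $(y_j+2c_0h,t_j)\in A$. On $Q_j^+$ we have $L_{c_0}<y_j+2c_0h$. Hence $Q_j\subseteq Q_j^+\subseteq U$, and $a_j+c_0t_j=y_j+c_0h<b$.

We claim that, for $j\ge2$, every cycle of $C(G_j)$ is homologous in $C(U)$ to a cycle of $C(G_{j-1})$. By Proposition 2.1, we may take it in the form $z'+z''$ with $z'\in C(G_{j-1})$ and $z''\in C(Q_j)$. Then
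$$\partial z''=-\partial z'\in C(Q_j\cap G_{j-1})\subseteq C(Q(a_j,t_{j-1})).$$
Since $Q_j\cap\mathscr R\subseteq Q(a_j,t_{j-1})$, the chain $z''$ is a relative cycle of the pair $(Q_j,Q(a_j,t_{j-1}))$. By (c), assertion (i) applies to this pair. It gives $w\in C(Q_j^+)\subseteq C(U)$ with
$$z''-\partial w\in C(Q(a_j+c_0h,t_{j-1}))\subseteq C(Q_{j-1}),$$
where the inclusion follows from (b). Thus $z'+z''-\partial w\in C(G_{j-1})$, as claimed.

By (a) and descending induction, $z$ is homologous in $C(U)$ to a cycle of $C(Q_1)$. Finally, (i) with $t=0$ gives $Q_1\prec Q_1^+\subseteq U$. Hence $z$ is a boundary in $C(U)$. $\square$

**Corollary 4.2.** *Let $X=\mathbb R^n$, and let the assertions of Theorem 4.2 hold. Then, for $c\ge c_0$, every strict local minimizer of $L_c$ in $\Omega$ is feasible.*

*Proof.* Let $x$ be such a minimizer, and let $a$ be the minimum of $L_c$ on a small sphere about $x$. Then $x\in\Omega\cap T(a,c)$, so $x$ is joined to $\mathscr R$ by a path in this set. The path avoids the sphere. Hence every small ball about $x$ meets the closed set $\mathscr R$. $\square$

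For quasiconvex problems, both conditions can be read off the ordinary value function, although $L_c$ need not be quasiconvex.

**Corollary 4.3.** *Suppose that all nonempty sets $Q(a,t)$, $t\ge0$, are contractible, as they are when $X$ is a convex subset of a normed space and $f,\varphi$ are quasiconvex. Put $p(0):=m$ and $p(t):=\inf\{f(x):\varphi(x)<t\}$ for $t>0$.*

(i) *(IRC$_m$) is equivalent to (IRC$_{+\infty}$).*

(ii) *Given $c_0\geq0$, all sets $T(a,c)$ with $a\in\mathbb R$ and $c\ge c_0$ are $\mathscr R$-acyclic if and only if $p$ is finite and $c_0$-Lipschitz on $[0,+\infty)$.*

*Proof.* The set $Q(a,t)$ is nonempty exactly when $a>p(t)$. A pair of such sets has nonzero homology only if the larger is nonempty and the smaller is empty. An inclusion between two pairs of this kind is nonzero on $H_0$.

Consequently, for every $b\ge m$, condition (2.2) is equivalent to $p(t)\ge m-\kappa t$ for all $t>0$. This proves (i). Likewise, the homomorphism in Theorem 4.2(i) is nonzero exactly when $p(t')<a\le p(t)-c_0(t'-t)$. Since $p$ is nonincreasing and $p(0)$ is finite, (ii) follows from that theorem with $b=+\infty$. $\square$

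**Remark 4.2.** Section 3 and the proof of Theorem 4.2 use only that $\varphi$ is continuous, nonnegative, and zero exactly on $\mathscr R$. Hence Theorem 4.2 holds for every such $\varphi$, and so does Theorem 4.1 with (2.2) in place of (IRC$_b$). This covers $\varphi=\operatorname{dist}(g(\cdot),K)$ for any nonempty closed set $K$, including equality constraints and nonsolid cones. For $b=m$, one recovers the equivalence of calmness and exact distance penalization treated in [4, 10, 11].

So far, all min–max values have been treated together. For semialgebraic data they can also be treated one at a time. Call a family $\Gamma$ of nonempty compact subsets of $X$ *stable* if $\eta(1,S)\in\Gamma$ whenever $S\in\Gamma$ and $\eta:[0,1]\times S\to X$ is a homotopy that starts at the inclusion and fixes $S\cap\mathscr R$ pointwise. The family of singletons and the mountain pass families are stable. Define $\mu_c(\Gamma)$ and $\mu(\Gamma)$ by (4.1), and put
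$$\nu(t):=\inf\{\max\nolimits_Sf:\ S\in\Gamma,\ \max\nolimits_S\varphi\le t\},$$
so that $\nu(0)=\mu(\Gamma)$.

**Theorem 4.3.** *Let $X\subseteq\mathbb R^n$ and the continuous functions $f,\varphi$ be semialgebraic, and let $L_{c_0}$ be bounded below for some $c_0\geq0$. Let $\Gamma$ be stable, with $\nu(0)$ finite. Then $\mu_c(\Gamma)=\mu(\Gamma)$ for all large $c$ if and only if there is $\kappa>0$ such that*
$$\nu(t)\ge\nu(0)-\kappa t\qquad\text{for all }t>0. \tag{4.3}$$

Condition (4.3) is (IRC2) for the problem of minimizing $\max_Sf$ over $S\in\Gamma$ subject to $-\max_S\varphi\ge0$, with $\nu(0)$ in place of $f(\bar x)$.

*Proof.* Necessity follows from $\mu_c(\Gamma)\le\nu(t)+ct$.

Assume (4.3), and put $U:=T(\nu(0),\kappa)$. By Hardt's theorem [21, Theorem 9.3.2], a continuous semialgebraic map is trivial over each member of some finite semialgebraic partition of its target. Apply this to $\varphi|_U$. We obtain $\tau_0>0$, a possibly empty set $F$, and a homeomorphism
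$$U\cap\{0<\varphi<\tau_0\}\cong F\times(0,\tau_0)$$
under which $\varphi$ is the second coordinate.

Take $c>\max\{\kappa,c_0\}$ with $(c-c_0)\tau_0\ge\nu(0)-\inf L_{c_0}$. Suppose that $\max_SL_c<\nu(0)$ for some $S\in\Gamma$. Since $(c-c_0)\varphi=L_c-L_{c_0}$, we have $S\subseteq U\cap\{\varphi<\tau_0\}$. Choose $\tau\in(0,\tau_0)$ with $\max_Sf<\nu(0)-\kappa\tau$.

On $U\cap\{\varphi<\tau_0\}$, let $\eta(s,\cdot)$ be the identity where $\varphi\le\tau$, and let it be $(y,t)\mapsto(y,(1-s)t+s\tau)$ where $\varphi\ge\tau$. The two definitions agree at $\varphi=\tau$, so $\eta$ is continuous. Hence $S':=\eta(1,S)\in\Gamma$, and $\varphi\le\tau$ on $S'$.

Every point of $S'$ satisfies $f<\nu(0)-\kappa\tau$. For an unmoved point, this follows from the choice of $\tau$. A moved point lies in $U$ and has $\varphi=\tau$, which gives the same inequality. Since $S'$ is compact, $\nu(\tau)<\nu(0)-\kappa\tau$, contradicting (4.3). Therefore $\mu_c(\Gamma)\ge\nu(0)$, and the reverse inequality is immediate. $\square$

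**Example 4.3.** Theorem 4.3 fails for continuous data, even on a square. Put $s_k:=2^{-k^2}$ for $k\ge0$, and define $\psi_1,\psi_2:[0,1]\to[0,1]$ with $\psi_i(0)=0$ as follows. On $[s_{k+1},s_k]$, one of them, alternating with $k$, equals $t$. The other rises linearly from $s_{k+1}$ to $s_k$ on $[s_{k+1},2s_{k+1}]$ and then stays constant. Both functions are continuous and nondecreasing. Moreover, $\min\{\psi_1(t),\psi_2(t)\}=t$, while each ratio $\psi_i(t)/t$ is unbounded.

Let $X=[-1,1]\times[0,1]$ and $\varphi(x)=x_2$. Let $f(\cdot,x_2)$ interpolate linearly the values
$$-1,\ -\psi_1(x_2),\ -1,\ -\psi_2(x_2),\ -1\qquad\text{at}\qquad x_1=-1,\ -\tfrac12,\ 0,\ \tfrac12,\ 1.$$
Let $\Gamma$ be the mountain pass family for $(\pm1,0)$. Every path crosses both lines $x_1=\pm\frac12$, so $\nu(0)=0$ and $\nu(t)\ge-t$.

Given $c$, choose $t_1,t_2$ with $ct_i<\psi_i(t_i)$. Cross the left half at height $t_1$ and the right half at height $t_2$, moving vertically only at $x_1\in\{-1,0,1\}$. Along this path $L_c<0$. Hence $\mu_c(\Gamma)<\mu(\Gamma)$ for every $c$, although (4.3) holds.

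## 5. Conclusions

For continuous data and a finite optimal value, the link between image regularity and exact penalization extends from the minimum to all sublevel sets. The condition (IRC$_b$) yields one penalty parameter for all homological min–max values and mountain pass values below $b$. It is equivalent to homological exactness at the optimal value and at $b=+\infty$. At intermediate levels, the converse holds up to an arbitrarily small and unavoidable loss. The uniform condition of Theorem 4.2 identifies the exact threshold for preserving the homology groups themselves. Calmness of a single min–max value suffices for its exactness under the semialgebraic hypotheses of Theorem 4.3, but not for general continuous data.
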